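# Tightness of the diamond-norm continuity bound for the classical capacity at small dimension-independent distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical capacities of two quantum channels at normalized diamond distance $\varepsilon$ differ by at most $2\varepsilon\log d$ plus a term independent of $d$, where $d$ is the input or the output dimension. For the Holevo capacity the coefficient is 1. We prove that the coefficient 2 cannot be lowered, even if any remainder that is $o(\log d)$ for each fixed $\varepsilon$ is allowed.

First, we use monotone expanders to construct Pauli subalgebras that obey an uncertainty relation with many quantum memories.

Then we bound the information carried by certain random small subalgebras, uniformly in the number of channel uses.

As a result, for each $\eta\in(0,1/2]$ and all sufficiently large $d$ we obtain a channel, with input and output dimensions at most $d$, whose classical capacity falls by at least $(2-\eta)\varepsilon\log d$ when its output is erased with probability $\varepsilon$. This holds for all $\varepsilon\le\eta^b$, where $b$ is an absolute constant. We also show that the coefficient 1 fails, as $d\to\infty$, at every fixed $\varepsilon\in(0,1)$.

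Finally, both lower bounds are transferred to energy-constrained channels on a multi-mode oscillator in the limit of large energy.

*Keywords:* classical capacity, continuity bound, diamond norm, erasure, superadditivity, entropic uncertainty relation, monotone expander

## 1. Introduction

A channel is never known exactly, so one needs to know how much capacity a small perturbation can destroy. Leung and Smith [1] gave the first general estimates. Shirokov [2] sharpened their estimate for the classical capacity to

$$|C(\Phi)-C(\Psi)|\le 2\varepsilon\log d+g(\varepsilon),\qquad \varepsilon=\tfrac12\|\Phi-\Psi\|_\diamond, \tag{1}$$

where $d$ is the output dimension and $g(x)=(1+x)\log(1+x)-x\log x$. In [3] he obtained bounds in terms of the input dimension or the input energy, with Bures-type distances in the role of $\varepsilon$.

Erasure channels show that the corresponding bounds for the Holevo capacity $C_\chi$ and for the quantum capacity are tight. For the classical capacity they give only $\varepsilon\log d$, and a gap of a factor 2 remains in both [2] and [3].

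This factor has an operational meaning. A qubit that is maximally entangled with the receiver's other systems carries two bits, and losing it costs two bits. But a sender who expects losses may switch to another code. The question is whether *no* code can avoid paying almost two bits per lost qubit. It concerns fixed $\varepsilon$ and large $d$, where the term $g(\varepsilon)$ is negligible.

A positive answer requires $C-C_\chi$ to be of order $\log d$. Hastings [5] showed that this difference can be positive. Wang [6] obtained gaps linear in the number of output qubits, and further preprints of Wang with linear gains are reported in [7]. Explicit examples based on Clifford operations and on error-correcting codes appear in [7, 8]. A large gap is not enough for our purpose, however. We also need an upper bound on the *regularized* capacity of the perturbed channel, accurate to a small fraction of $\varepsilon\log d$.

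We give a positive answer for the diamond norm. For each $\eta\in(0,1/2]$ and all large $d$ we construct a channel, with both dimensions at most $d$, that loses at least $(2-\eta)\varepsilon\log d$ bits of capacity under erasure with any probability $\varepsilon\le\eta^b$ (Theorem 1). The constant $b$ is absolute, so this range does not depend on $d$. Since (1) also holds with the input dimension, 2 is the optimal coefficient for either dimension (Theorem 2). We do not determine the optimal coefficient for the Bures distance, nor the exact asymptotic modulus at a given $\varepsilon$.

Our channel applies one of two kinds of Pauli noise. Unentangled inputs can exploit neither kind appreciably. A maximally entangled pair of inputs gains whenever its halves receive different kinds. We show that for small $\varepsilon$ a sender who gives up entanglement loses at least as much of this gain as she recovers on the erased inputs, up to small errors.

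In Section 2 we express the capacities of such channels through a supermodular function on subspaces of the binary phase space.

In Section 3 we prove the uncertainty relation that controls the first kind of noise. It uses the monotone expanders of Bourgain and Yehudayoff [10] and a quantum analogue of the leading-coordinate argument of Dvir and Shpilka [11]. Anticommutation was used for entropic uncertainty by Wehner and Winter [12]. The semidefinite estimate we apply to it is of the Lovász type, as in [13].

In Section 4 we prove the basic lemma, which controls the second kind of noise. It combines an average-purity estimate, in the spirit of Smith and Smolin [14], with the method of differentiating an interpolation inequality (cf. [15, 16]).

In Section 5 these tools give upper bounds valid for any number of channel uses. The main theorems are proved in Section 6 and carried over to energy-constrained channels in Section 7.

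## 2. Preliminaries

### 2.1. Notation and known facts

All systems are finite-dimensional until Section 7. Logarithms are binary, $[n]=\{1,\dots,n\}$, $H$ is the von Neumann entropy and $I$ is the mutual information. We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator norm or the norm of a vector. Complex powers of a positive operator are taken on its support and vanish on its kernel.

The classical capacity is $C(\Phi)=\sup_k k^{-1}C_\chi(\Phi^{\otimes k})$. The erasure channel is $\Pi_\varepsilon(\rho)=(1-\varepsilon)\rho\oplus\varepsilon\operatorname{Tr}\rho$.

For any states $\sigma,\sigma'$ one has [17]

$$H\big(\tfrac12(\sigma+\sigma')\big)-\tfrac12H(\sigma)-\tfrac12H(\sigma')\le\tfrac12\|\sigma-\sigma'\|_1. \tag{2}$$

We also use the three-line theorem for Schatten norms [15]. If an entire matrix-valued function $F$ is bounded on the strip $0\le\Re z\le1$, then

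$$\|F(\theta)\|_{p}\le\sup_{t\in\mathbb R}\|F(it)\|_{p_0}^{1-\theta}\,\sup_{t\in\mathbb R}\|F(1+it)\|_{p_1}^{\theta},\qquad \frac1p=\frac{1-\theta}{p_0}+\frac{\theta}{p_1}, \tag{3}$$

for $\theta\in[0,1]$ and $p_0,p_1\in[1,\infty]$. The case $p_0=p_1=2$ covers vector-valued functions.

### 2.2. Pauli subalgebras

The *phase space* of an $m$-qubit system $A$ is $V=\mathbb F_2^{2m}$ with a nondegenerate alternating form $[\cdot,\cdot]$. All such forms are isomorphic. The Hermitian Pauli operators $W_v$, $v\in V$, satisfy

$$W_uW_v=(-1)^{[u,v]}W_vW_u,\qquad W_uW_v\propto W_{u+v}.$$

The *radical* of a subspace $T$ is $T\cap T^\perp$. If the radical has dimension $j$, then $T$ lies in a nondegenerate subspace of dimension $\dim T+j$.

For a subspace $T\subseteq V$ put

$$\mathcal E_T(X)=|T^\perp|^{-1}\sum_{y\in T^\perp}W_yXW_y .$$

This channel is the Hilbert–Schmidt orthogonal projection onto the algebra $\operatorname{span}\{W_v:v\in T\}$. In particular, $\mathcal E_T\mathcal E_S=\mathcal E_{T\cap S}$. If $T$ is nondegenerate, there is a factorization $A=A_1A_2$ with $\dim A_1=2^{\dim T/2}$ such that $\mathcal E_T$ replaces $A_2$ by the maximally mixed state.

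For a state $\rho$ define

$$f(T)=f_\rho(T)=m-H(\mathcal E_T(\rho)),\qquad f(T|S)=f(T+S)-f(S).$$

**Lemma 1.** *Let $T,S,S'$ be subspaces of $V$.*

A) $0\le f(T|S)\le\dim T$.

B) *If $S\subseteq S'$ and $T\cap S'=\{0\}$, then $f(T|S)\le f(T|S')$.*

C) *If $v\notin S$, there is a Hermitian operator $Y\in\operatorname{span}\{W_u:u\in v+S\}$ such that $\|Y\|\le1$ and $f(\langle v\rangle|S)\le\operatorname{Tr}\rho Y$.*

D) *If $\rho$ is pure, then $H(\mathcal E_{T^\perp}(\rho))=\dim T-f(T)$.*

*Proof.* The quantity $f(T|S)$ is the relative entropy of $\mathcal E_{T+S}(\rho)$ with respect to $\mathcal E_S(\rho)$, so it is nonnegative. Part B is monotonicity of the relative entropy under $\mathcal E_{T+S}$, since $(T+S)\cap S'=S$.

For C write $\mathcal E_{S+\langle v\rangle}(\rho)=\sigma_0+\sigma_1$, where $\sigma_0=\mathcal E_S(\rho)$ and $\sigma_1\in\operatorname{span}\{W_u:u\in v+S\}$. Take $y\in S^\perp$ with $[y,v]=1$. Conjugation by $W_y$ maps $\sigma_0+\sigma_1$ to $\sigma_0-\sigma_1$, so (2) gives $f(\langle v\rangle|S)\le\|\sigma_1\|_1$. The operator $Y=\operatorname{sign}\sigma_1$ is an odd polynomial in $\sigma_1$ and therefore lies in the same span. Moreover $\operatorname{Tr}\rho Y=\operatorname{Tr}\sigma_1Y=\|\sigma_1\|_1$. This proves C. Adding one vector at a time gives the upper bound in A.

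For D we may apply a Clifford unitary and split the qubits into groups of sizes $m_1,m_2,m_3$ so that $T$ corresponds to all Pauli operators on the first group and the $Z$-operators on the second. Then $T^\perp$ has the same description with the first and third groups exchanged. After the second group is measured, the remaining state is pure, so its two parts have equal entropies. Hence $H(\mathcal E_T(\rho))-m_3=H(\mathcal E_{T^\perp}(\rho))-m_1$. Since $\dim T=2m_1+m_2$, this is D. $\square$

By part B, whenever the sum $S+T_1+\dots+T_j$ is direct,

$$\sum_{i=1}^j f(T_i|S)\le f(T_1+\dots+T_j\,|\,S). \tag{4}$$

We use the same notation for the $km$-qubit system $A^k$, whose phase space is $V^{\oplus k}$. For $J\subseteq[k]$ let $V^J$ be the sum of the copies of $V$ indexed by $J$, and let $\rho_J$ be the marginal on the corresponding system $A^J$. Then $f(V^J)=m|J|-H(\rho_J)$.

### 2.3. Channels with flagged Pauli noise

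A probability distribution $\pi$ on subspaces of $V$ defines the channel

$$\Phi_\pi(\rho)=\bigoplus_{T:\,\pi(T)>0}\pi(T)\,\mathcal E_{T^\perp}(\rho).$$

It draws $T$, applies $W_v$ for a uniformly random $v\in T$, and tells the receiver $T$. Put

$$\Gamma_k(\pi)=k^{-1}\max_\rho\,\mathbb E f_\rho(T_1\oplus\dots\oplus T_k),\qquad \Gamma(\pi)=\sup_k\Gamma_k(\pi),$$

where $T_1,\dots,T_k$ are independent with law $\pi$ and $\rho$ is a state of $A^k$.

Let $\delta_T$ be the point mass at $T$, and let $\pi_\varepsilon=(1-\varepsilon)\pi+\varepsilon\delta_V$. The channel $\mathcal E_{\{0\}}$ has constant output, so $C(\Phi_{\pi_\varepsilon})=C(\Pi_\varepsilon\circ\Phi_\pi)$.

**Lemma 2.** A) *For every $k$, $\ k^{-1}C_\chi(\Phi_\pi^{\otimes k})=m-\mathbb E_\pi\dim T+\Gamma_k(\pi)$. Hence*

$$C(\Phi_\pi)=m-\mathbb E_\pi\dim T+\Gamma(\pi). \tag{5}$$

B) $\Gamma_2(\pi)\ge\frac12\mathbb E\dim(T_1\cap T_2)$.

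C) *For every state of $A^k$, the mean of $f(T_1\oplus\dots\oplus T_k)$ under $\pi_\varepsilon^{\otimes k}$ is convex in $\varepsilon$. Hence $\Gamma_k(\pi_\varepsilon)$, $\Gamma(\pi_\varepsilon)$ and $C(\Phi_{\pi_\varepsilon})$ are convex in $\varepsilon$.*

*Proof.* Write $\mathbf T=T_1\oplus\dots\oplus T_k$.

A) The flags are independent of the input. So every output Holevo quantity is at most $km-\min_\rho\mathbb E H(\mathcal E_{\mathbf T^\perp}(\rho))$, and the uniform Pauli orbit of a minimizer attains this value. Both this minimum and the maximum defining $\Gamma_k$ are attained at pure states. Now apply Lemma 1D.

B) As in [9, 5], take the standard maximally entangled state. It is an eigenvector of every $W_v\otimes W_v$. For $S=\{(v,v):v\in T_1\cap T_2\}$, Lemma 1D therefore gives $f(S)=\dim S$. Since $S\subseteq T_1\oplus T_2$, the claim follows from Lemma 1A.

C) Fix $T_1,\dots,T_k$ and let $T_a'$ be a complement of $T_a$ in the $a$-th copy of $V$. Adding $a\notin J$ to $J$ increases $f(\mathbf T+V^J)$ by $f(T_a'|\mathbf T+V^J)$, which is nondecreasing in $J$ by Lemma 1B. So all second differences of $J\mapsto f(\mathbf T+V^J)$ are nonnegative. Let $J$ contain each index independently with probability $\varepsilon$. The second derivative of the mean with respect to $\varepsilon$ is a sum of averages of these differences, so it is nonnegative. It remains to average over $\mathbf T\sim\pi^{\otimes k}$. $\square$

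## 3. An uncertainty relation with many quantum memories

We use the following theorem of Bourgain and Yehudayoff [10].

*There are constants $D\in\mathbb N$ and $c_0>0$ such that for all sufficiently large $n$ there exist strictly increasing partial maps $\phi_1,\dots,\phi_D$ from $[n]$ to $[n]$ with $|\bigcup_j\phi_j(X)|\ge(1+c_0)|X|$ for all $X\subseteq[n]$, $|X|\le n/2$.*

Call an $n\times n$ matrix *increasing* (*decreasing*) if the positions of its nonzero entries form the graph of a strictly increasing (decreasing) partial map. Both classes are closed under transposition. Let $\mathbf 1$ denote the all-ones column vector of the appropriate size.

**Lemma 3.** *There is an absolute constant $b_1$ such that for every integer $r\ge4$ some integer $N\in[r,r^{b_1}]$ has the following property. For all sufficiently large $n$ there is a real symmetric matrix $G$, consisting of $n\times n$ blocks $G_{st}$ with $s,t\in[N]$, such that $G_{ss}=0$, every $G_{st}$ is decreasing, and*

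$$\|G-n^{-1}\mathbf 1\mathbf 1^{\mathsf T}\|\le N/r^4. \tag{6}$$

*Proof.* Let $P_j$ be the 0–1 matrix of $\phi_j$. Let $P$ be the sum of $(4D)^{-1}\sum_j(P_j+P_j^{\mathsf T})$ and the diagonal matrix that makes all row sums equal to 1. This diagonal matrix has entries at least $1/2$, so $P$ is symmetric, stochastic and positive semidefinite. For $|X|\le n/2$ we have $\sum_{i\in X,\,j\notin X}P_{ij}\ge c_0|X|/(4D)$. By Cheeger's inequality [18],

$$\|P-n^{-1}\mathbf 1\mathbf 1^{\mathsf T}\|\le\gamma:=1-c_0^2/(32D^2).$$

Put $\mu=r^{-4}$ and let $\tau$ be the least integer with $\gamma^{2\tau}\le\mu/3$. Let $Z$ be the matrix of the reversal $i\mapsto n+1-i$. The matrix $M=P^\tau ZP^\tau$ is symmetric and stochastic, and $\|M-n^{-1}\mathbf 1\mathbf 1^{\mathsf T}\|\le\mu/3$.

The matrix $P$ is a sum of $2D+1$ nonnegative increasing matrices. Expanding the product gives $M=\sum_{l=1}^LM_l$, where $L=(2D+1)^{2\tau}=r^{O(1)}$ and each $M_l$ is nonnegative and decreasing. The entries of $M_l$ are at most 1, so $\|M_l\|\le1$.

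Take $N=\lceil(9L^2/\mu)^4\rceil$. For $s<t$ choose independent uniform labels $l(s,t)\in[L]$, and set $G_{st}=LM_{l(s,t)}$, $G_{ts}=G_{st}^{\mathsf T}$, $G_{ss}=0$. Then $\mathbb EG=(\mathbf 1\mathbf 1^{\mathsf T}-I_N)\otimes M$, so

$$\|\mathbb EG-n^{-1}\mathbf 1\mathbf 1^{\mathsf T}\|\le\mu N/3+1\le2\mu N/3 .$$

Further,

$$G-\mathbb EG=L\sum_l\big(R_l\otimes M_l+R_l^{\mathsf T}\otimes M_l^{\mathsf T}\big),$$

where $(R_l)_{st}=1_{\{l(s,t)=l\}}-1/L$ for $s<t$ and $(R_l)_{st}=0$ otherwise. For each $l$ the entries of $R_l$ are independent, centred and bounded by 1. Hence $\mathbb E\|R_l\|^4\le\mathbb E\operatorname{Tr}(R_lR_l^{\mathsf T})^2\le2N^3$, and

$$\mathbb E\|G-\mathbb EG\|\le3L^2N^{3/4}\le\mu N/3 .$$

So some choice of labels satisfies (6). $\square$

**Proposition 1.** *Let $r$ and $N$ be as in Lemma 3. For all sufficiently large $n$ there is an $m$-qubit system $A$, with*

$$Nn\le2m\le Nn+2N, \tag{7}$$

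*whose phase space $V$ contains a direct sum $V_1\oplus\dots\oplus V_N$ of $n$-dimensional subspaces, called blocks, with the following properties.*

A) *For every $K\subseteq[N]$ the space $V_K=\bigoplus_{s\in K}V_s$ lies in a nondegenerate subspace of dimension at most $n|K|+2N$.*

B) *Let $V_s^a$ be the block $V_s$ in the $a$-th copy of $V$. For every $k$, every state of $A^k$, every $a\in[k]$ and all pairwise disjoint $J_1,\dots,J_N\subseteq[k]\setminus\{a\}$,*

$$\frac1N\sum_{s=1}^Nf(V_s^a\,|\,V^{J_s})\le\frac n{r^2}. \tag{8}$$

The systems $A^{J_s}$ in (8) are the quantum memories. What matters below is that $N$ depends neither on $n$ nor on the sizes of these memories.

*Proof.* Let $V_s$ have basis $e_{s,1},\dots,e_{s,n}$. For $s\ne t$ set $[e_{s,i},e_{t,j}]=1$ exactly when $(G_{st})_{ij}\ne0$. Inside the blocks choose independent uniformly random alternating forms.

Let $z\in V_K$ have nonzero components $z_s$ exactly for $s\in K'\subseteq K$. For $s\in K'$ the functionals $[z_s,\cdot]$ on $V_s$ are independent, and each is uniform on a set of size $2^{n-1}$. The contributions of the other blocks to $[z,\cdot]|_{V_s}$ are not random. So $z$ lies in the radical of $V_K$ with probability at most $2^{-(n-1)|K'|}$.

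The expected cardinality of this radical is therefore at most $\sum_{K'\subseteq K}2^{|K'|}=3^{|K|}$. These bounds sum to $4^N$ over all $K$. Hence we can fix the forms so that every radical has dimension at most $2N$. Extend $V_{[N]}$ to a nondegenerate space $V$ by adding at most $2N$ dimensions. This gives (7) and A.

For B, regard the $e_{s,i}$ as vectors in the $a$-th copy of $V$ and put $S_{s,i}=\langle e_{s,1},\dots,e_{s,i-1}\rangle+V^{J_s}$. By Lemma 1C there are Hermitian contractions $Y_{s,i}\in\operatorname{span}\{W_u:u\in e_{s,i}+S_{s,i}\}$ such that

$$\sum_sf(V_s^a|V^{J_s})=\sum_{s,i}f(\langle e_{s,i}\rangle|S_{s,i})\le\sum_{s,i}\operatorname{Tr}\rho Y_{s,i}. \tag{9}$$

Suppose $(G_{st})_{ij}\ne0$. Since $G_{st}$ is decreasing, $(i,j)$ is its only nonzero position in $[i]\times[j]$. The sets $J_s$, $J_t$ and $\{a\}$ are disjoint. Therefore $[u,v]=1$ for all $u\in e_{s,i}+S_{s,i}$ and $v\in e_{t,j}+S_{t,j}$. Thus $Y_{s,i}$ and $Y_{t,j}$ anticommute.

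Define $\Sigma_{\alpha\alpha'}=\Re\operatorname{Tr}\rho Y_\alpha Y_{\alpha'}$ for $\alpha,\alpha'\in[N]\times[n]$. This matrix is positive semidefinite and has trace at most $Nn$. It vanishes wherever $G$ does not, so $\operatorname{Tr}G\Sigma=0$. By (6),

$$\Big(\sum_\alpha\operatorname{Tr}\rho Y_\alpha\Big)^2\le\mathbf 1^{\mathsf T}\Sigma\mathbf 1=n\operatorname{Tr}\big[(n^{-1}\mathbf 1\mathbf 1^{\mathsf T}-G)\Sigma\big]\le\frac{N^2n^2}{r^4}.$$

Together with (9) this gives (8). $\square$

## 4. Basic lemma

From now on $r\ge4$ is even, $n$ is a sufficiently large multiple of $r$, and $A$ is the system from Proposition 1. Put $Q=2^{n/r}$ and assume $Q\ge r$. Identify each block $V_s$ with $\mathbb F_Q^r$ as an $\mathbb F_2$-space. For $x\in\mathbb F_Q$ let

$$U_{s,x}=\mathbb F_Q\cdot(1,x,\dots,x^{r-1})\subset V_s .$$

Let $\pi^U$ be the law of $U=\bigoplus_sU_{s,x_s}$ for independent uniform $x_1,\dots,x_N$. Every such $U$ satisfies

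$$\dim U=Nn/r,\qquad\dim(U\cap V_s)=n/r\quad\text{for all }s. \tag{10}$$

The next lemma says that these subalgebras retain at most the fraction $1/r$ of any mutual information, up to an error independent of $n$.

**Lemma 4.** *Let $\rho$ be a state of $A^k$, let $J\subseteq[k]$, and let $S$ be a subspace of $V^{[k]\setminus J}$. Let $\mathbf U\subseteq V^J$ be the direct sum of independent subspaces with law $\pi^U$, one in each copy $a\in J$. Then*

$$\mathbb Ef(\mathbf U|S)\le\frac1r\big[f(S|V^J)-f(S)\big]+rN|J|. \tag{11}$$

*The bracket equals the mutual information between $A^J$ and $A^{[k]\setminus J}$ in the state $\mathcal E_{V^J+S}(\rho)$.*

Its proof needs a purity estimate that holds for all factorizations of a system at once.

**Lemma 5.** *Let $\psi$ be a unit vector of a system $A'RR'$ with marginals $\omega_{A'},\omega_R,\omega_{R'}$, and put $\Lambda=\omega_{A'}\otimes\omega_R^{-1}\otimes\omega_{R'}^{-1}$. Let $\Re z=1$ and $\phi=\Lambda^{z/8}\psi$. Then for every factorization $A'=A_1A_2$,*

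$$\operatorname{Tr}\big(\operatorname{Tr}_{A_2R'}|\phi\rangle\langle\phi|\big)^2\le1 .$$

*Proof.* Regard vectors as matrices across the cut $A_1R\,|\,A_2R'$. The claim is $\|\phi\|_4\le1$. For real $t$ the vector $\Lambda^{it}\psi$ is a unit vector with the same three marginals as $\psi$. Apply (3) with $p_0=2$, $p_1=\infty$ and $\theta=1/2$ to the function $z'\mapsto\Lambda^{z'/4}\Lambda^{it}\psi$. It then suffices to prove $\|\Lambda^{1/4}\psi\|_\infty\le1$ for every unit vector $\psi$ with these marginals.

Let $w$ be a unit vector that is a product across the cut, with marginals $\alpha_{A'},\alpha_R,\alpha_{R'}$. Its marginal on $RR'$ is $\alpha_R\otimes\alpha_{R'}$. The Schmidt decomposition across $A'|RR'$ shows that $w=(\alpha_{A'}^{-1/4}\otimes\alpha_R^{1/4}\otimes\alpha_{R'}^{1/4})w$. Hence

$$\langle w|\Lambda^{1/4}\psi\rangle=\big\langle\omega_{A'}^{1/4}\alpha_{A'}^{-1/4}w\,\big|\,F(1/2)\big\rangle,$$

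where

$$F(z)=\big(\alpha_R^{z/2}\omega_R^{-z/2}\otimes\alpha_{R'}^{(1-z)/2}\omega_{R'}^{-(1-z)/2}\big)\psi .$$

The first vector in this inner product has squared norm $\operatorname{Tr}\omega_{A'}^{1/2}\alpha_{A'}^{1/2}\le1$.

If $\Re z=0$, the operator on $R$ in $F(z)$ is a contraction, so $\|F(z)\|^2\le\operatorname{Tr}\alpha_{R'}=1$. The case $\Re z=1$ is symmetric. By (3), $\|F(1/2)\|\le1$. Thus $|\langle w|\Lambda^{1/4}\psi\rangle|\le1$ for all such $w$. $\square$

*Proof of Lemma 4.* Put $A'=A^J$, $R=A^{[k]\setminus J}$, $d_J=2^{m|J|}$ and $\omega=\mathcal E_{V^J+S}(\rho)$. For $T\subseteq V^J$ we now take $T^\perp$ inside $V^J$, let $\mathcal E_T$ act on $A'$ only, and write $\sigma_T=\mathcal E_T(\omega)$. The definition of $f$ gives

$$f(S|V^J)-f(S)=I(A'\!:\!R)_\omega,\qquad f(T|S)=\log d_J+H(\omega_R)-H(\sigma_T). \tag{12}$$

There are $\nu=N|J|$ blocks in $V^J$. For each block choose, independently and uniformly, an ordered list of $r/2$ distinct points of $\mathbb F_Q$. The $i$-th points of the lists define a subspace $\mathbf U_i$ with the law of $\mathbf U$. By the Vandermonde determinant the sum $T=\sum_i\mathbf U_i$ is direct, so $\dim T=n\nu/2$. By (4),

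$$\mathbb Ef(\mathbf U|S)\le\tfrac2r\,\mathbb Ef(T|S). \tag{13}$$

Suppose $y\in V^J$ is not orthogonal to a given block. On this block $[y,v]=\operatorname{tr}_{\mathbb F_Q/\mathbb F_2}\sum_{i=0}^{r-1}c_iv_i$, with $c_i\in\mathbb F_Q$ not all zero. So $y$ is orthogonal to the line with parameter $x$ exactly when $\sum_ic_ix^i=0$. This equation has fewer than $r$ solutions. All $r/2$ chosen points solve it with probability at most $(r/Q)^{r/2}=\kappa2^{-n/2}$, where $\kappa=r^{r/2}$. Consequently, if $K$ is the set of blocks orthogonal to $y$,

$$\mathbb P\{y\in T^\perp\}\le(\kappa2^{-n/2})^{\nu-|K|}. \tag{14}$$

Let $X\ge0$ be an operator on $A'R$, and put $\xi(y)=\operatorname{Tr}XW_yXW_y\ge0$. For every subspace $T'\subseteq V^J$,

$$\|\mathcal E_{T'}(X)\|_2^2=d_J^{-2}\,|T'|\sum_{y\in T'^\perp}\xi(y).$$

Write $V_K$ for the sum of the blocks in $K$. Grouping the vectors $y$ by their set $K$, and using (14) and $\xi\ge0$, we get

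$$\mathbb E\|\mathcal E_T(X)\|_2^2\le\sum_K\kappa^{\nu-|K|}\,2^{-n|K|/2}\,\|\mathcal E_{V_K}(X)\|_2^2. \tag{15}$$

By Proposition 1A, applied in each copy, $V_K$ lies in a nondegenerate subspace of dimension at most $n|K|+2\nu$. This subspace defines a factorization $A'=A_1A_2$ for which

$$\|\mathcal E_{V_K}(X)\|_2^2\le d_J^{-1}\,2^{n|K|/2+\nu}\,\operatorname{Tr}(\operatorname{Tr}_{A_2}X)^2. \tag{16}$$

Let $\psi$ be a purification of $\omega$ on $A'RR'$, and define $\Lambda$ as in Lemma 5. For $\Re z=1$ take $X=\operatorname{Tr}_{R'}|\Lambda^{z/8}\psi\rangle\langle\Lambda^{z/8}\psi|$. Lemma 5, (15) and (16) give

$$\mathbb E\|\mathcal E_T(X)\|_2^2\le\zeta/d_J,\qquad\zeta=(2+2\kappa)^\nu. \tag{17}$$

Now consider the vector-valued function

$$F(z)=\bigoplus_T\sqrt{\mathbb P(T)}\;\sigma_T^{z/4}\Lambda^{z/8}\psi .$$

For $\Re z=0$ we have $\|F(z)\|\le1$. Also $F(0)=\bigoplus_T\sqrt{\mathbb P(T)}\,\psi$ has norm 1, because the support of $\sigma_T$ contains that of $\omega$. The operator $\sigma_T^{1/2}$ is fixed by $\mathcal E_T$ and has Hilbert–Schmidt norm 1. So for $\Re z=1$, (17) gives

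$$\|F(z)\|^2=\mathbb E\operatorname{Tr}\sigma_T^{1/2}\mathcal E_T(X)\le(\zeta/d_J)^{1/2}.$$

By (3), $\log\|F(\theta)\|\le\frac\theta4\log(\zeta/d_J)$ on $[0,1]$, with equality at $\theta=0$. Comparing right derivatives at 0 yields

$$-\tfrac14\mathbb EH(\sigma_T)+\tfrac18\big[H(\omega_R)+H(\omega_{R'})-H(\omega_{A'})\big]\le\tfrac14\log(\zeta/d_J).$$

Since $H(\omega_{R'})=H(\omega_{A'R})$, this and (12) imply

$$\mathbb Ef(T|S)\le\tfrac12I(A'\!:\!R)_\omega+\log\zeta .$$

Finally, $\frac2r\log\zeta\le\nu(4/r+\log r)\le r\nu$. So (11) follows from (13). $\square$

## 5. Estimates for an arbitrary number of channel uses

Let $\pi^B$ be the uniform distribution on the blocks $V_1,\dots,V_N$. From now on

$$p=\frac1{2N},\qquad\pi=(1-p)\pi^U+p\,\pi^B,\qquad\varepsilon_r=\frac1{2rN^2+1}.$$

Besides $\pi_\varepsilon=(1-\varepsilon)\pi+\varepsilon\delta_V$ we use $\pi'_\varepsilon=(1-\varepsilon)\pi+\varepsilon\delta_{\{0\}}$. Lemma 2B and (10) give

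$$\Gamma(\pi'_\varepsilon)\ge\Gamma_2(\pi'_\varepsilon)\ge(1-\varepsilon)^2\,p(1-p)\,n/r. \tag{18}$$

In particular, $\Gamma(\pi)$ is at least about $2m\varepsilon_r$. The first inequality below shows that $\Gamma(\pi_{\varepsilon_r})$ is hardly larger.

**Proposition 2.** *The following inequalities hold:*

$$\Gamma(\pi_{\varepsilon_r})\le2m\varepsilon_r(1+2/r)+rN, \tag{19}$$

$$\Gamma(\pi_\varepsilon)\le\varepsilon m+pn/r^2+rN\qquad\text{for }\ p\le\varepsilon\le1. \tag{20}$$

*Proof.* Fix $k$ and a state $\rho$ of $A^k$. Let $J(u)\subseteq[k]$ contain each index independently with probability $u$, and put

$$\varphi(u)=k^{-1}\mathbb Ef(V^{J(u)}),\qquad h(u)=k^{-1}\mathbb EH(\rho_{J(u)})=um-\varphi(u).$$

By Lemma 2C for the distribution $\delta_{\{0\}}$, the function $\varphi$ is convex. As $\varphi(0)=0$, the ratio $\varphi(u)/u$ is nondecreasing and $h(u)/u$ is nonincreasing.

Let $0<\varepsilon\le p$ and $q=(1-\varepsilon)p$. To sample from $\pi_\varepsilon^{\otimes k}$, put each index independently into $K_E$, $K_B$ or $K_U$ with probabilities $\varepsilon$, $q$ and $1-\varepsilon-q$. The sampled subspace is $\mathbf T=\mathbf E\oplus\mathbf B\oplus\mathbf U$. Here $\mathbf E=V^{K_E}$, $\ \mathbf B=\bigoplus_{a\in K_B}V_{s_a}^a$ with independent uniform $s_a\in[N]$, and $\mathbf U$ is as in Lemma 4 with $J=K_U$. We estimate the three terms of

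$$f(\mathbf T)=f(\mathbf E)+f(\mathbf B|\mathbf E)+f(\mathbf U|\mathbf B+\mathbf E).$$

The first term has mean $k\varphi(\varepsilon)$.

For the second term, add the blocks one at a time and use Lemma 1B:

$$f(\mathbf B|\mathbf E)\le\sum_{a\in K_B}f\big(V_{s_a}^a\,\big|\,V^{(K_E\cup K_B)\setminus\{a\}}\big).$$

The set $(K_E\cup K_B)\setminus\{a\}$ is independent of the choices made at $a$. It contains each other index independently with probability $\varepsilon+q\le1/N$. So there are pairwise disjoint random sets $J_1,\dots,J_N$, each with the law of this set. By (8), the mean contribution of the index $a$ is

$$\frac qN\sum_s\mathbb Ef(V_s^a|V^{J_s})\le qn/r^2 .$$

For the third term, condition on $K_E,K_B,K_U$ and $\mathbf B$, and apply Lemma 4 with $S=\mathbf B+\mathbf E$. Altogether,

$$k^{-1}\mathbb Ef(\mathbf T)\le\varphi(\varepsilon)+\frac{qn}{r^2}+\frac{\mathbb E\,\mathcal I}{rk}+rN,\qquad \mathcal I=f(\mathbf B+\mathbf E|V^{K_U})-f(\mathbf B+\mathbf E). \tag{21}$$

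To prove (19), note that $\mathcal I\le f(\mathbf B|V^{K_U})+2m|K_E|$ by Lemma 1A. The $N$ simultaneous cyclic shifts of the indices $s_a$ give $N$ subspaces, each with the law of $\mathbf B$, whose sum is direct and lies in $V^{K_B}$. So by (4), the mean of $f(\mathbf B|V^{K_U})$ given the three sets is at most $N^{-1}f(V^{K_B}|V^{K_U})$. By the Araki–Lieb inequality,

$$f(V^{K_B}|V^{K_U})\le m|K_B|+H(\rho_{K_B})=2m|K_B|-f(V^{K_B}).$$

Thus (21) gives

$$k^{-1}\mathbb Ef(\mathbf T)\le\Big[\varphi(\varepsilon)-\frac{\varphi(q)}{rN}\Big]+\frac{2mq}{rN}+\frac{2m\varepsilon}r+\frac{qn}{r^2}+rN .$$

Only the bracket depends on $k$ and $\rho$. For $\varepsilon=\varepsilon_r$ we have $q=rN\varepsilon$, so the bracket is nonpositive by monotonicity of $\varphi(u)/u$. Also $qn/r^2\le2m\varepsilon/r$ by (7). This proves (19).

To prove (20), take $\varepsilon=p$. By the last assertion of Lemma 4 and data processing, $\mathcal I\le2H(\rho_{K_E\cup K_B})$. Hence $\mathbb E\,\mathcal I\le2k\,h(p+q)\le4k\,h(p)$, and (21) gives

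$$k^{-1}\mathbb Ef(\mathbf T)\le pm-(1-4/r)h(p)+pn/r^2+rN .$$

Since $r\ge4$ and $h\ge0$, inequality (20) holds at $\varepsilon=p$. It holds at $\varepsilon=1$ because $\Gamma(\delta_V)=m$. By Lemma 2C it holds in between. $\square$

## 6. Continuity bounds for the classical capacity of finite-dimensional channels

We first record the upper bound. For the output dimension it is due to Shirokov [2]; for $C_\chi$ and the input dimension see [4]. The short proof below combines the standard arguments of [1, 19, 20] and covers both dimensions.

**Proposition 3.** *Let $\Phi,\Psi$ be channels from $A$ to $B$ with $\frac12\|\Phi-\Psi\|_\diamond\le\varepsilon$, and let $d=\min\{\dim A,\dim B\}$. Then*

$$|C(\Phi)-C(\Psi)|\le2\varepsilon\log d+g(\varepsilon),\qquad|C_\chi(\Phi)-C_\chi(\Psi)|\le\varepsilon\log d+g(\varepsilon).$$

*Proof.* Assume $\varepsilon>0$ and let $\Omega$ be the unnormalized Choi operator of $\Phi-\Psi$. By the semidefinite program for the diamond distance [19], there is $Z\ge0$ with $Z\ge\Omega$ and $\operatorname{Tr}_BZ\le\varepsilon I_A$. After enlarging $Z$ we may assume $\operatorname{Tr}_BZ=\varepsilon I_A$. Then $Z/\varepsilon$ and $(Z-\Omega)/\varepsilon$ are the Choi operators of channels $\Theta_+$ and $\Theta_-$, and $\Phi+\varepsilon\Theta_-=\Psi+\varepsilon\Theta_+$.

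Fix an ensemble on $A^k$ with label $X$, and replace $\Psi$ by $\Phi$ in one position at a time. Let $\Upsilon(\Theta)=I(X\!:\!B_a|B_{[k]\setminus\{a\}})$ when the channel $\Theta$ is used in position $a$. The $a$-th replacement changes $I(X\!:\!B^k)$ by $\Upsilon(\Phi)-\Upsilon(\Psi)$.

Up to an additive constant, $\Upsilon$ equals $-H(X|B^k)$. So it is convex, and it is concave up to the binary entropy of the mixing weights [20]. Hence

$$\Upsilon(\Phi)+\varepsilon\Upsilon(\Theta_-)-g(\varepsilon)\le\Upsilon(\Psi)+\varepsilon\Upsilon(\Theta_+).$$

By data processing and the usual dimension bounds, $0\le\Upsilon\le2\log d$, and $\Upsilon\le\log d$ if $k=1$. Sum over $a$, optimize the ensemble, and exchange $\Phi$ and $\Psi$. $\square$

Erasure with probability $\varepsilon$ multiplies the Holevo capacity of any channel by exactly $1-\varepsilon$, so it costs at most $\varepsilon\log d$. The classical capacity can lose almost twice as much.

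**Theorem 1.** *There is an absolute constant $b>0$ with the following property. For every $\eta\in(0,1/2]$ and all $d\ge d_0(\eta)$ there is a channel $\Phi$, with input and output dimensions at most $d/2$, such that*

$$C(\Phi)-C(\Pi_\varepsilon\circ\Phi)\ge(2-\eta)\,\varepsilon\log d\qquad\text{for all }\ 0\le\varepsilon\le\eta^b. \tag{22}$$

*Proof.* Let $r$ be the least even integer with $r\ge12/\eta$. Since $r\le13/\eta$, $N\le r^{b_1}$ and $\eta\le1/2$, we have $\varepsilon_r\ge\eta^b$ for an absolute constant $b$.

For large $d$ let $n$ be the largest multiple of $r$ such that

$$(Nn/2+N)(1+2/r)+2\le\log d. \tag{23}$$

Take $\Phi=\Phi_\pi$. Its input dimension is $2^m$. By (7) and (23), its output dimension is

$$2^m(Q^N+N)\le2^{m(1+2/r)+1}\le d/2,$$

and $m=(1+2/r)^{-1}\log d-O_r(1)$. Here $O_r(1)$ denotes a quantity bounded in terms of $r$ alone.

By (5),

$$C(\Phi)-C(\Pi_\varepsilon\circ\Phi)=\varepsilon\,(2m-\mathbb E_\pi\dim T)+\Gamma(\pi)-\Gamma(\pi_\varepsilon). \tag{24}$$

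Since $N\ge r$, we have $\mathbb E_\pi\dim T\le Nn/r\le2m/r$. Since $p\ge rN\varepsilon_r$, inequality (18) with $\varepsilon=0$ gives

$$\Gamma(\pi)\ge(1-p)\varepsilon_rNn\ge2m\varepsilon_r(1-p)-O_r(1).$$

Together with (19) and $p\le1/(2r)$, this shows that at $\varepsilon=\varepsilon_r$ the quantity (24) is at least

$$2m\varepsilon_r\Big(1-\frac3r-p\Big)-O_r(1)\ \ge\ 2\varepsilon_r\Big(1-\frac{11}{2r}\Big)\log d-O_r(1).$$

For large $d$ this exceeds $(2-12/r)\varepsilon_r\log d\ge(2-\eta)\varepsilon_r\log d$.

By Lemma 2C the quantity (24) is concave in $\varepsilon$, and it vanishes at $\varepsilon=0$. So the inequality in (22) holds for all $\varepsilon\le\varepsilon_r$. $\square$

**Remark 1.** The range of $\varepsilon$ in (22) must shrink with $\eta$. Let $\Phi$ have input dimension at most $d$, and let $C_{\rm ea}$ be its entanglement-assisted capacity. Replacing $\Phi$ by $\Pi_\varepsilon\circ\Phi$ in one position costs $\varepsilon\Upsilon(\Phi)\le\varepsilon C_{\rm ea}$, and $C_{\rm ea}\le C_\chi(\Phi)+\log d$ by [21]. So $C(\Pi_\varepsilon\circ\Phi)$ is at least $C(\Phi)-\varepsilon(C_\chi(\Phi)+\log d)$. It is also at least $(1-\varepsilon)C_\chi(\Phi)$. Averaging these two bounds with weights $1-\varepsilon$ and $\varepsilon$ gives

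$$C(\Phi)-C(\Pi_\varepsilon\circ\Phi)\le\varepsilon C(\Phi)+\varepsilon(1-\varepsilon)\log d\le(2-\varepsilon)\,\varepsilon\log d .$$

Thus the inequality in (22) is impossible for $\varepsilon>\eta$, and the range $\varepsilon\le\eta^b$ is optimal up to the value of the exponent.

Let $\Delta_d(\varepsilon)$ be the supremum of $|C(\Phi)-C(\Psi)|$ over all pairs of finite-dimensional channels with input dimension at most $d$ and $\frac12\|\Phi-\Psi\|_\diamond\le\varepsilon$.

**Theorem 2.** A) *Let $b$ be the constant from Theorem 1. For every $\varepsilon\in(0,2^{-b}]$,*

$$2\varepsilon-\varepsilon^{1+1/b}\le\liminf_{d\to\infty}\frac{\Delta_d(\varepsilon)}{\log d}\le\limsup_{d\to\infty}\frac{\Delta_d(\varepsilon)}{\log d}\le2\varepsilon .$$

*In particular, if a constant $c$ satisfies $\Delta_d(\varepsilon)\le c\,\varepsilon\log d+o(\log d)$ for each fixed $\varepsilon$, then $c\ge2$.*

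B) *For every $\varepsilon\in(0,1)$,*

$$\liminf_{d\to\infty}\frac{\Delta_d(\varepsilon)}{\log d}>\varepsilon .$$

*Both assertions remain valid if $d$ bounds the output dimension instead, or bounds both dimensions.*

*Proof.* A) The upper bound is Proposition 3. For the lower bound apply Theorem 1 with $\eta=\varepsilon^{1/b}$. The channels $\Pi_0\circ\Phi$ and $\Pi_\varepsilon\circ\Phi$ are at normalized diamond distance $\varepsilon$, and both of their dimensions are at most $d$.

B) Choose an even $r\ge\max\{1/\varepsilon,\,4/(1-\varepsilon)^2\}$. Then $p\le\varepsilon$ and $(1-\varepsilon)^2(1-p)\ge2/r$. Choose $n$ as in (23). By (5), (18) and (20),

$$C(\Phi_{\pi'_\varepsilon})-C(\Phi_{\pi_\varepsilon})=2m\varepsilon+\Gamma(\pi'_\varepsilon)-\Gamma(\pi_\varepsilon)\ge\varepsilon m+pn/r^2-rN. \tag{25}$$

Add a system $A_0$ of $m_0=\lfloor\log d\rfloor-1-m$ qubits, fix a state $\sigma$ of $AA_0$, and define channels on $AA_0$ by

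$$\Phi(\rho)=(1-\varepsilon)\Phi_\pi(\rho_A)\oplus\varepsilon\rho,\qquad\Psi(\rho)=(1-\varepsilon)\Phi_\pi(\rho_A)\oplus\varepsilon(\operatorname{Tr}\rho)\,\sigma .$$

Their input and output dimensions are at most $d$, and $\frac12\|\Phi-\Psi\|_\diamond\le\varepsilon$.

The channel $\Psi$ ignores $A_0$, so $C(\Psi)=C(\Phi_{\pi_\varepsilon})$. For $\Phi$, we may supplement any ensemble on $A^k$ by independent uniformly random basis states of $A_0^k$. This gives $C(\Phi)\ge C(\Phi_{\pi'_\varepsilon})+\varepsilon m_0$. By (25),

$$C(\Phi)-C(\Psi)\ge\varepsilon\log d+pn/r^2-O_r(1).$$

Since $n/\log d$ tends to $2/(N(1+2/r))>0$, the claim follows. $\square$

**Remark 2.** Inequality (18) uses only two copies of the channel, while (19) and (20) hold for any number of copies. So both theorems hold, with the same proofs, for the two-letter quantity $\frac12C_\chi(\Phi^{\otimes2})$ in place of $C(\Phi)$. The optimal coefficient therefore passes from 1 to 2 as soon as pairs of inputs may be entangled.

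## 7. Energy-constrained channels

Let $A$ now be an $\ell$-mode quantum oscillator with Hamiltonian $H_A$. The maximal entropy at mean energy at most $E$ satisfies $F_{H_A}(E)=\ell\log E+O(1)$ as $E\to\infty$. Write $C(\Phi,H_A,E)$ for the classical capacity with mean input energy at most $E$ per use. Upper bounds on its variation are given in [3, 22, 23]. The following corollary limits how far diamond-norm bounds of this kind can be improved.

Let $\Delta^E(\varepsilon)$ be the supremum of $|C(\Phi,H_A,E)-C(\Psi,H_A,E)|$ over channels from $A$ to $A$ such that $\frac12\|\Phi-\Psi\|_\diamond\le\varepsilon$ and all output states have energy at most $E$.

**Corollary 1.** *The quantity $\liminf_{E\to\infty}\Delta^E(\varepsilon)/F_{H_A}(E)$ is at least $2\varepsilon-\varepsilon^{1+1/b}$ for $\varepsilon\in(0,2^{-b}]$, and it exceeds $\varepsilon$ for every $\varepsilon\in(0,1)$. The same holds if the diamond norm is replaced by the energy-constrained diamond norm.*

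*Proof.* Let $\mathcal H_E$ be the span of the eigenvectors of $H_A$ with eigenvalues at most $E$, and let $d=\dim\mathcal H_E$. Then $\log d=\ell\log E+O(1)$, so $\log d/F_{H_A}(E)\to1$.

Take a pair $\Phi,\Psi$ from the proof of Theorem 2 and embed its input and output spaces in $\mathcal H_E$. Let $P$ project onto the input space, fix a state $\sigma$ on that space, and put

$$\Theta(\rho)=P\rho P+\operatorname{Tr}[(I-P)\rho]\,\sigma .$$

By data processing, $C(\Phi\circ\Theta,H_A,E)\le C(\Phi)$. Equality holds because every code for $\Phi$ satisfies the energy constraint and is unchanged by $\Theta$. The same is true for $\Psi$.

Composition with $\Theta$ does not increase the diamond distance, and the diamond norm dominates its energy-constrained version. So the claims follow from Theorem 2. $\square$
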